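# Central limit theorems beyond the critical threshold for maximum likelihood in network driven sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual estimators for Respondent-Driven Sampling can lose their $\sqrt n$ rate and their normal limit once the referral rate passes a threshold set by the bottlenecks in the network. These bottlenecks are often unobserved. This paper treats the sample as a hidden Markov model indexed by the referral tree. The models considered are smooth and identifiable, with nonsingular information, transition densities bounded above and below, and positive response densities.

We show in two settings that the maximum likelihood estimator has no threshold: from any seed it is asymptotically normal and efficient at rate $\sqrt n$, and the observed information gives valid standard errors. The first setting allows *every* sequence of bounded-degree trees, with finitely many hidden types whose response distributions are linearly independent. The second allows a general space of types on complete $m$-ary trees. It answers a question of Weibel, under stronger smoothness conditions than his. An example shows that the central limit theorem for the score can fail outside both settings. For a blockmodel with a known number of hidden blocks, the results give a confidence interval for the population mean and a test of whether sampling weights are needed.

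## 1 Introduction

Many populations can be reached only through their own social ties. In Respondent-Driven Sampling (RDS), each participant receives a few coupons and passes them to friends, who become the next participants (Heckathorn, 1997). The goal is a confidence interval for a population average $\mu$, such as the prevalence of HIV.

The theory of RDS is organized around a threshold. Let $m$ be the number of referrals per participant, and let $\lambda_2$ be the second eigenvalue of the random walk on the network. When $m\lambda_2^2>1$, the variance of the standard estimators can decay more slowly than $1/n$ (Rohe, 2019), and their limit can be non-normal and depend on the seed (Yan et al., 2020). Below the threshold, Li and Rohe (2015) proved central limit theorems on complete $m$-ary trees. They also showed that a natural variance estimator, which treats the observed outcome as Markov, is biased downward under a convexity condition. Finally, they proposed a test of whether the sampling weights are needed, which relies on both the normal limit and the variance estimate.

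Generalized least squares restores the $1/n$ variance if the covariance is known (Roch and Rohe, 2018). Its feasible versions use observed communities or a rank-two approximation. However, the communities that slow the referral process need not be recorded in the survey. This is a documented cause of intervals that are too narrow (Verdery et al., 2015; Fellows, 2026).

With unobserved communities, the sample is a hidden Markov model on a tree (Crouse et al., 1998), and the natural estimator is maximum likelihood. On a chain, its asymptotic normality is due to Bickel et al. (1998); see also Douc et al. (2004). On trees, the closest result is that of Weibel (2024). He treats the complete binary tree and requires $\rho_*<1/2$, where $1-\rho_*$ is the ratio of the lower bound on the transition density to its upper bound. For two symmetric communities this forces $\lambda_2<1/3$, far below the threshold $1/\sqrt2$. His Remark 1.5 asks what happens for larger $\rho_*$, and leaves open the possibility of another scaling or a non-normal limit.

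This paper shows that, for regular models, neither occurs. Theorem 2 removes the restriction on the mixing rate for complete $m$-ary trees. Theorem 1 also removes the restriction on the shape of the tree, provided that the degrees are bounded and there are finitely many types with linearly independent response distributions. Proposition 1 shows that linear independence cannot simply be deleted. Section 4 applies Theorem 1 to the population mean and to the testing problem of Li and Rohe.

The usual proofs rely on the posterior distribution of a hidden type forgetting distant observations. On a tree, the number of distant observations can outgrow the available forgetting bounds. We show instead that revealing a sparse set of hidden types adds a negligible amount of Fisher information. The idea of comparing a hidden Markov model with a partly revealed one goes back to Bickel and Ritov (1996) for chains; see also Le Cam and Yang (1988). The new steps are the two arguments that bound the added information on trees, in Appendices B.1 and C.1.

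## 2 Notation

The referral tree $\mathbb T$ has $n$ nodes and root $0$, the seed. The wave $|\tau|$ of a node is its distance from the root. Every node has at most $m$ children, where $m$ is fixed. In an *$m$-tree of height $h$*, nodes in waves $0,\dots,h-1$ have exactly $m$ children and nodes in wave $h$ have none. Limits are taken along a sequence of nonrandom trees with $n\to\infty$. The trees need not be nested.

Participant $\tau$ has a hidden type $Z_\tau$ in a standard Borel space $\mathcal Z$. The types form a Markov process indexed by $\mathbb T$ (Benjamini and Peres, 1994). That is, the children of a node of type $z$ receive independent types with density $q_\theta(z,\cdot)$ relative to a probability measure $\nu$. If $\mathcal Z$ is finite, $\nu$ is uniform. Given the types, the survey responses $Y_\tau$ are independent with densities $g_\theta(\cdot\mid Z_\tau)$ relative to a $\sigma$-finite measure. Only $\mathbb T$ and $Y=(Y_\tau)_{\tau\in\mathbb T}$ are observed.

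The parameter lies in a compact set $\Theta\subset\mathbb R^d$, and the true value $\theta_0$ is an interior point. The following conditions are assumed throughout, for all $\theta$ in an open convex set $\Theta'\supset\Theta$.

**(c1)** For some $\delta\in(0,1)$, $\delta\le q_\theta\le1/\delta$. Also, $g_\theta>0$.

**(c2)** The functions $\log q_\theta(z,z')$ and $\log g_\theta(v\mid z)$ have three continuous derivatives in $\theta$. The derivatives of orders one to three are bounded by a constant and by a function $H(v)$, respectively. For every $k$, $\sup_{\theta,z}E_\theta(H(Y_\tau)^k\mid Z_\tau=z)<\infty$.

Since $\delta$ can be arbitrarily small, these conditions permit arbitrarily strong bottlenecks.

Seeds are chosen by convenience, so the true law $\zeta$ of $Z_0$ is unknown. The analyst computes the log-likelihood $\ell_n(\theta)$ of $Y$ under any fixed working law $\xi$ for $Z_0$, for example $\nu$ or a point mass. Write $\mathbb P_\theta$ and $E_\theta$ for the model with seed law $\xi$, and $E=E_{\theta_0}$. Let $\hat\theta$ maximize $\ell_n$ over $\Theta$, and define
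$$S_n=\nabla\ell_n(\theta_0),\qquad J_n=\frac1nE(S_nS_n^T),\qquad \hat J_n=-\frac1n\nabla^2\ell_n(\hat\theta).$$

## 3 Main Results

The first theorem applies to trees of any shape. Its conditions involve only a single referral chain. Let $Q_\theta^{(r)}$ be the law of $r$ consecutive responses along a stationary chain.

**Theorem 1.** *Let $\mathcal Z=\{1,\dots,K\}$. In addition to (c1) and (c2), suppose that*

**(c3)** *for some $r$, $Q^{(r)}_\theta\ne Q^{(r)}_{\theta_0}$ for all $\theta\in\Theta\setminus\{\theta_0\}$, and the family $Q_\theta^{(r)}$ has nonsingular Fisher information at $\theta_0$;*

**(c4)** *the $K$ response distributions $g_{\theta_0}(\cdot\mid z)$ are linearly independent.*

*Then the following hold for every sequence of trees with at most $m$ children per node, and for all seed laws $\xi$ and $\zeta$.*

*(i) For large $n$ the eigenvalues of $J_n$ are bounded away from $0$ and $\infty$, and $(nJ_n)^{-1/2}S_n\to N(0,I)$ in distribution.*

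*(ii) For every $M$, in probability,*
$$\sup_{|u|\le M}\Big|\ell_n\Big(\theta_0+\frac u{\sqrt n}\Big)-\ell_n(\theta_0)-\frac{u^TS_n}{\sqrt n}+\frac12u^TJ_nu\Big|\to0 .$$

*(iii) $\sqrt n(\hat\theta-\theta_0)=J_n^{-1}S_n/\sqrt n+o_P(1)$.*

*(iv) $\hat J_n-J_n\to0$ in probability. Consequently,*
$$(n\hat J_n)^{1/2}(\hat\theta-\theta_0)\to N(0,I)\quad\text{in distribution.}$$

**Remark 1.** Because the sequence of trees is arbitrary, the convergence is uniform over trees of a given size. By conditioning, Theorem 1 therefore covers random trees that are generated independently of the types and responses. One example is a Galton-Watson tree with bounded offspring, stopped at a target sample size.

On $m$-trees, neither finiteness nor (c4) is needed. This permits a continuum of latent positions in the network.

**Theorem 2.** *Let $\mathbb T$ be the $m$-tree of height $h\to\infty$, with $m\ge2$, and assume (c1) and (c2). Then $J_n$ converges to a matrix $J$ that does not depend on $\xi$, and $S_n/\sqrt n\to N(0,J)$ in distribution for all $\xi$ and $\zeta$.*

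*Suppose also that $J$ is nonsingular, and that no $\theta\in\Theta\setminus\{\theta_0\}$ gives the same stationary law of the responses on the infinite $m$-tree as $\theta_0$. Then conclusions (i)-(iv) hold.*

**Remark 2.** The case $m=2$ with a point mass $\xi$ is the setting of Weibel (2024). Condition (c2) is stronger than his smoothness conditions, which involve two derivatives and finitely many moments. It holds in the usual models, such as those with categorical, Poisson or Gaussian responses and parameters in a compact nondegenerate range.

The two theorems cannot be merged by dropping both restrictions.

**Proposition 1.** *There is a model with finitely many types that satisfies (c1)-(c3), together with a sequence of trees with $m=4$ and seed laws $\xi,\zeta$, for which $(nJ_n)^{-1/2}S_n$ does not converge to $N(0,I)$.*

### 3.1 Extension to functions of the parameter

Let $b$ be a continuously differentiable real function with $\nabla b(\theta_0)\ne0$. Define
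$$\sigma_n^2=\nabla b(\theta_0)^TJ_n^{-1}\nabla b(\theta_0),\qquad \hat\sigma_n^2=\nabla b(\hat\theta)^T\hat J_n^{-1}\nabla b(\hat\theta).$$
An estimator $\tilde b$ based on $(\mathbb T,Y)$ is *regular* if $\sqrt n(\tilde b-b(\theta_0+u/\sqrt n))/\sigma_n$ has, under $\mathbb P_{\theta_0+u/\sqrt n}$, a limit law that does not depend on $u$.

**Corollary 1.** *Under the conditions of Theorem 1, or all of the conditions of Theorem 2,*
$$\sqrt n\,\big(b(\hat\theta)-b(\theta_0)\big)/\hat\sigma_n\to N(0,1)$$
*in distribution for every seed law. Moreover, $b(\hat\theta)$ is regular and efficient: the limit law of every regular estimator is the convolution of $N(0,1)$ with some probability distribution.*

### 3.2 Illustrating the conditions with a hidden blockmodel

Consider a population of $N$ individuals. Individual $i$ has an outcome $y(i)$, an activity $a_i>0$ and an unobserved block $z(i)\in\{1,\dots,K\}$, where $K\ge2$ is known. The edge weights, including loops, are
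$$w_{ij}=a_ia_jB_{z(i)z(j)},$$
where $B$ is symmetric with positive entries. Individual $i$ refers $j$ with probability $w_{ij}/\deg(i)$, where $\deg(i)=\sum_jw_{ij}$. This is a degree-corrected version of the blockmodel in Goel and Salganik (2009). A response consists of $y(i)$, $\deg(i)$ and any other survey answers, and lies in a given finite set.

Let $A_k=\sum_{i:z(i)=k}a_i$. Let $\Gamma$ be the symmetric matrix with entries proportional to $A_kB_{kl}A_l$ and total sum one. A referral from block $k$ goes to block $l$ with probability $\mathscr P_{kl}=\Gamma_{kl}/\pi_k$, where $\pi_k=\sum_l\Gamma_{kl}$. Within block $l$, it selects $j$ with probability $a_j/A_l$. The blocks and responses therefore follow the model of Section 2 exactly, with $g(\cdot\mid l)$ the activity-weighted distribution of responses in block $l$.

Take $\theta=(\Gamma,g)$, and maximize the likelihood over all such pairs whose entries are at least a constant $\delta_0>0$.

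**Assumption 1.** The matrix $B$ is invertible, the distributions $g(\cdot\mid k)$ are linearly independent, and all entries of the true $\Gamma$ and $g$ exceed $\delta_0$.

Appendix E shows that Assumption 1 gives (c1)-(c4) once the labels of the blocks are fixed.

## 4 Estimating the mean and the bias of the sample average

In the blockmodel, $\bar g=\sum_k\pi_kg(\cdot\mid k)$ is the law of the response of an individual drawn with probability proportional to degree. The population mean $N^{-1}\sum_iy(i)$ and the bias of the sample average at stationarity are therefore
$$\mu(\theta)=\frac{E_{\bar g}(y/\deg)}{E_{\bar g}(1/\deg)},\qquad \beta(\theta)=E_{\bar g}(y)-\mu(\theta).$$
The estimator of Volz and Heckathorn (2008) replaces $\bar g$ by the empirical distribution. Here it is replaced by its maximum likelihood estimate.

**Corollary 2.** *Suppose that Assumption 1 holds, that $b=\mu$ or $b=\beta$, and that $\nabla b(\theta_0)\neq0$. For every sequence of trees with at most $m$ children per node, and from every seed individual, the interval*
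$$b(\hat\theta)\pm z_{1-\alpha/2}\,\hat\sigma_n/\sqrt n$$
*has asymptotic coverage $1-\alpha$ and length of order $n^{-1/2}$. Here $z_{1-\alpha/2}$ is the normal quantile. The estimator $b(\hat\theta)$ is efficient in the sense of Corollary 1.*

The gradient of $\mu$ is nonzero whenever $y$ is not constant. For $b=\beta$, rejecting when the interval excludes zero tests the null hypothesis of Li and Rohe (2015), that the sample average is unbiased. Under the conditions of the corollary, the test has asymptotic level $\alpha$ and is consistent, on both sides of the critical threshold.

**Remark 3.** The procedure does not use the identities of participants. Replace each individual by $t$ copies with activity $a_i/\sqrt t$. This leaves the degrees and $\theta_0$ unchanged, and the probability that anyone is sampled twice is at most $n^2/t$. So the coverage statement also holds for sampling without replacement from this population when $n^2/t\to0$.

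## 5 Discussion

In the models above, the threshold $m\lambda_2^2=1$ affects sample averages but not the likelihood. Strong bottlenecks can make $\sigma_n$ large. They do not change the rate of the maximum likelihood estimator, its normal limit, or the validity of its usual standard error.

The results are asymptotic for a fixed, correctly specified model, and they do not say how large $n$ must be. They require the number of referrals to be unrelated to a participant's type and response. They also do not cover sampling without replacement at a large sampling fraction. Each of these would need further work.

## Appendix A. Reduction to two properties

The proofs compare the observed sample with one in which the types on a set $R\subset\mathbb T$ are revealed. If $R$ cuts the tree into small pieces, the score of the larger sample is a martingale with simple increments. This appendix shows that (i)-(iv) follow from two properties. Appendices B and C verify them.

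Constants $c,C>0$ depend on the model and on $m$, but not on $\mathbb T$ or $R$. Scores are evaluated at $\theta_0$, and $\rho=1-\delta$. For a random vector, $\operatorname{var}$ denotes the trace of the covariance matrix. Conditions (c1) and (c2) justify all differentiation under integrals.

For the data $(Z_R,Y)$, let $S^R$ be the score and let $\Lambda^R(u)$ be the likelihood ratio of $\theta_0+u/\sqrt n$ to $\theta_0$. Put $J^R=E(S^R(S^R)^T)/n$ and $\Lambda=\Lambda^\emptyset$. For $R'\subset R$,
$$S^{R'}=E(S^R\mid Z_{R'},Y),\qquad \Lambda^{R'}(u)=E(\Lambda^R(u)\mid Z_{R'},Y).\tag{1}$$
Thus $J^R-J_n$ is positive semidefinite with trace $E|S^R-S_n|^2/n$. The complete score $S^{\mathbb T}$ is a sum of $2n-1$ martingale differences with bounded moments, so $E|S^R|^2\le Cn$ for all $R$.

Call $R$ *$s$-regular* if it contains the root, it contains the last common ancestor of any two of its nodes, and every component of $\mathbb T\setminus R$ has at most $s$ nodes. The two properties are as follows.

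**(P1)** For every $\epsilon>0$ there is an $s$ such that, for all large $n$, some $s$-regular set $R$ satisfies $E|S^R-S_n|^2\le\epsilon n$.

**(P2)** $E\Lambda(u)^{1/2}\le Ce^{-c|u|^2}$ whenever $\theta_0+u/\sqrt n\in\Theta$.

By the Cauchy-Schwarz inequality, for $\theta=\theta_0+u/\sqrt n$ and any event $A$ determined by $Y$,
$$E\Lambda(u)^{1/2}\le\mathbb P_{\theta_0}(A)^{1/2}+\mathbb P_\theta(A^c)^{1/2}.\tag{2}$$
So (P2) follows from the existence of tests whose errors are at most $Ce^{-cn|\theta-\theta_0|^2}$.

Let $R$ be $s$-regular. At most one node of $R$ has its parent in a given component of $\mathbb T\setminus R$, since the last common ancestor of two such nodes would lie in that component. A *piece* is either a component together with that node, if it exists, or a single node of $R$ whose parent is in $R$. The pieces partition $\mathbb T\setminus\{0\}$, and each piece $a$ hangs from a node $r(a)\in R$. Let $D_a$ consist of the responses in $a$ and the type of its revealed node, if it has one. Given $Z_0$, the density of $(Z_R,Y)$ is a product of conditional densities,
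$$g_\theta(Y_0\mid Z_0)\prod_af_{a,\theta}(D_a\mid Z_{r(a)}).\tag{3}$$

**Lemma 1.** *Fix $s$, and let $R$ be $s$-regular for each $n$. Under any seed law, the characteristic function of $S^R/\sqrt n$ at $t$ equals $\exp(-t^TJ^Rt/2)+o(1)$. For each $u$,*
$$\log\Lambda^R(u)=u^TS^R/\sqrt n-\tfrac12u^TJ^Ru+o_P(1).$$

*Proof.* Order the pieces by the wave of $r(a)$. By (3), $S^R$ is a sum of martingale differences. The derivatives of $\log f_{a,\theta}$ of orders one to three are bounded by $C(\sum_{\tau\in a}(1+H(Y_\tau)))^3$. Their moments are therefore bounded by constants depending on $s$, which gives the Lindeberg condition.

Apart from the root term, the sum of conditional covariance matrices is $\sum_ai_a(Z_{r(a)})$, where the functions $i_a$ are uniformly bounded. By (c1), each transition contracts the oscillation of a function by a factor $\rho$. Conditioning on the type of the last common ancestor shows that bounded functions of two types at distance $k$ have covariance $O(\rho^k)$. For every $k$, each entry of the sum thus has variance $O(n(m+1)^{k+1}+n^2\rho^k)$. Hence that variance is $o(n^2)$. Changing the seed law changes the mean by $O(\sum_\tau\rho^{|\tau|})=o(n)$. Therefore
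$$n^{-1}\sum_ai_a(Z_{r(a)})-J^R\to0$$
in probability under any seed law. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3), applied along subsequences on which $J^R$ converges, gives the first claim.

The Hessian of $\log f_{a,\theta}$ at $\theta_0$ has conditional mean $-i_a(Z_{r(a)})$. So the sum of the Hessians is $-nJ^R+o_P(n)$. The third-order term in the Taylor expansion of $\log\Lambda^R(u)$ is $O_P(n^{-1/2})$. This gives the second claim. ∎

**Lemma 2.** *For $k=1,2,3$ and every $p\geq1$, $E\big(\Lambda(u)|\nabla^k\log\Lambda(u)|^p\big)\le C_p$ whenever $\theta=\theta_0+u/\sqrt n\in\Theta'$.*

*Proof.* The left side is a moment under $\mathbb P_\theta$. Under this law, $\nabla\log\Lambda^{\mathbb T}(u)$ has bounded moments by Burkholder's inequality. The second and third derivatives of $\log\Lambda^{\mathbb T}$ are at most $Cn^{-1}\sum_\tau(1+H(Y_\tau))$. Hence $\nabla^k\Lambda^{\mathbb T}/\Lambda^{\mathbb T}$ has bounded moments. So does its conditional expectation given $Y$, which is $\nabla^k\Lambda/\Lambda$. The derivatives of $\log\Lambda$ are polynomials in these ratios. ∎

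We also use Morrey's inequality. If $f$ is continuously differentiable on a ball $\mathcal B\subset\mathbb R^d$, then for $u,u'\in\mathcal B$,
$$|f(u)-f(u')|^{d+1}\le C_d\,|u-u'|\int_{\mathcal B}|\nabla f|^{d+1}.\tag{4}$$

**Proposition 2.** *Assume (P1). Then under any seed law, (ii) holds and the characteristic function of $S_n/\sqrt n$ is $\exp(-t^TJ_nt/2)+o(1)$. Also, uniformly for bounded $u$,*
$$E\Lambda(u)^{1/2}=\exp(-u^TJ_nu/8)+o(1).\tag{5}$$
*If (P2) holds as well, then (i)-(iv) hold under any seed law.*

*Proof.* It suffices to work along subsequences on which $J_n$ converges. Steps 1-3 take $\zeta=\xi$.

*Step 1: the expansion at a fixed $u$.* The claim about the characteristic function follows from (P1) and Lemma 1. Put
$$G(u)=\exp(u^TS_n/\sqrt n-u^TJ_nu/2).$$
Let $\epsilon$ in (P1) decrease to zero slowly enough. Lemma 1 then gives sets $R=R_n$ with $\Lambda^R(u)-G(u)\to0$ in probability. The variables $\Lambda^R(u)$ are nonnegative with mean one, and their lognormal limit has mean one. So they are uniformly integrable. Since $G(u)$ is a function of $Y$, (1) gives, for every $L$,
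$$E|\Lambda(u)-G(u)\wedge L|\le E|\Lambda^R(u)-G(u)\wedge L|\le E(\Lambda^R(u)-L)_++o(1).$$
Letting $L\to\infty$ shows that $\Lambda(u)-G(u)\to0$ in probability.

*Step 2: uniformity.* Let $f=\Lambda^{1/(d+1)}$. Lemma 2 gives $E|\nabla f(u)|^{d+1}\le C$. By (4), on any fixed ball $f$ is Hölder continuous with a constant that is $O_P(1)$. The same is true of $G^{1/(d+1)}$, and the supremum of $1/G$ on the ball is $O_P(1)$. The convergence in Step 1 is therefore uniform on the ball, and taking logarithms proves (ii). Equation (5) follows because $\Lambda^{1/2}$ has second moment one.

The supremum of $1/\Lambda$ on the ball is now $O_P(1)$. So Lemma 2 gives $\int_{\mathcal B}|\nabla^3\log\Lambda|^{d+1}=O_P(1)$. By (4), the Hessian of $e=\log\Lambda-\log G$ is Hölder continuous with an $O_P(1)$ constant. On a smaller ball, second differences with step $t$ give
$$\sup|\nabla^2e|\le Ct^{-2}\sup_{\mathcal B}|e|+O_P(1)\,t^{1/(d+1)}.$$
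Letting $n\to\infty$ and then $t\to0$ yields, for every $M$,
$$\sup_{|u|\le M}|\nabla^2\log\Lambda(u)+J_n|\to0\quad\text{in probability.}\tag{6}$$

*Step 3: the maximizer.* Assume (P2). Comparing it with (5) for large $|u|$ shows that the limit of $J_n$ is at least $8cI$. This proves (i).

To locate the maximizer we follow the method of Ibragimov and Has'minskii (1981). Cover the set $\{u\in\sqrt n(\Theta-\theta_0):j\le|u|<j+1\}$ by at most $Cj^de^{jd}$ balls of radius $e^{-j}$ centered in the set. For large $n$ they all lie in $\sqrt n(\Theta'-\theta_0)$. If $\Lambda\ge1$ somewhere in a ball, then either $f\ge1/2$ at its center, or $f$ varies by at least $1/2$ on it. By (P2), (4) and Markov's inequality, this happens for some ball with probability at most
$$Cj^de^{jd}\big(e^{-cj^2}+e^{-j(d+1)}\big).$$
This is summable in $j$. Since $\Lambda(0)=1$, it follows that $\sqrt n(\hat\theta-\theta_0)=O_P(1)$. The quadratic in (ii) is uniformly strictly concave, with maximizer $J_n^{-1}S_n/\sqrt n$. This proves (iii), and (6) then gives (iv).

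*Step 4: other seeds.* Let $W$ consist of all responses and all types other than $Z_0$. By (c1), the density of $W$ under $\zeta$ relative to its law under $\xi$ is at most
$$\delta^{-2m}\,\frac{\int g_{\theta_0}(Y_0\mid z)\,\zeta(dz)}{\int g_{\theta_0}(Y_0\mid z)\,\xi(dz)}.$$
This is an integrable variable whose law does not depend on $n$. So events determined by $W$ that have small probability under $\xi$ have small probability under $\zeta$, uniformly in $n$. The statements in probability in (ii)-(iv) therefore transfer.

For fixed $s$, the score $S^R$ differs from a function of $W$ by at most $m+1$ terms, which are $O_P(1)$ under both laws. Hence (P1) makes $(S^R-S_n)/\sqrt n$ small in probability under $\zeta$ as well. Lemma 1 under $\zeta$ gives the normal limit. The same argument applies after conditioning on a value of $Y_0$ that has positive probability. ∎

## Appendix B. Proof of Theorem 1

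By (c4), there are bounded functions $\psi_1,\dots,\psi_K$ such that
$$E(\psi_z(Y_\tau)\mid Z_\tau=z')=1\{z=z'\},\qquad\sum_z\psi_z=1.\tag{7}$$
Indeed, linear independence provides $\psi_1,\dots,\psi_{K-1}$, and we set $\psi_K=1-\sum_{z<K}\psi_z$.

### B.1 Proof of (P1)

We reveal types on a decreasing sequence of sets. The main step shows that passing to the next set removes a fixed fraction of the excess information, up to a small error.

**Lemma 3.** *Let $s_j=2^{3^j}$. There are sets $R_0\supset R_1\supset\cdots$ such that $R_j$ is $s_j$-regular, and $|R_j|\le6n/s_j$ whenever $n\ge s_j$.*

*Proof.* For each $i$, start from $\mathbb T$. While at least $s_i$ nodes remain, mark a deepest node whose remaining subtree has at least $s_i$ nodes, and delete that subtree. This makes at most $n/s_i$ marks, and the components of the unmarked nodes have fewer than $s_i$ nodes. Let $R_j$ be the closure, under last common ancestors, of the root and all marks with $i\ge j$. Taking this closure at most doubles the size of a set, so $|R_j|\le2+4n/s_j$. ∎

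Fix an $s$-regular set $R$. Its *skeleton* is the tree that joins each non-root node of $R$ to its nearest strict ancestor in $R$. The skeleton has degrees at most $m+1$. Separate the responses on $R$ from (3) to write
$$S^R=F(Z_R)+\sum_{\tau\in R}\nabla\log g_{\theta_0}(Y_\tau\mid Z_\tau),\qquad E|S^R-F(Z_R)|^2\le C|R|.\tag{8}$$
The random function $F$ is defined on all of $\{1,\dots,K\}^R$ and depends only on $Y_{\mathbb T\setminus R}$. It is a sum over pieces, and each term involves one node of $R$ or two neighbors in the skeleton.

Let $\omega_\tau$ be the maximum of $|F(z_R)-F(z'_R)|$ over configurations that differ only at $\tau$. At most $m+1$ terms involve $\tau$, and the term of a piece $a$ is bounded by $C\sum_{\sigma\in a}(1+H(Y_\sigma))$. Hence
$$E\omega_\tau^2\le Cs^2.\tag{9}$$

**Lemma 4.** *Write $F=F(Z_R)$. With constants that do not depend on $s$,*

*(a) $E\operatorname{var}(F\mid Y)\le C\sum_{\tau\in R}E\omega_\tau^2$;*

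*(b) if $\tau\in R$ is neither the root nor a skeleton neighbor of the root, then $E\omega_\tau^2\le C\,E\operatorname{var}(F\mid Y,Z_{R\setminus\tau})$.*

*Proof.* (a) Consider the statistic
$$\tilde F=\sum_{z_R}F(z_R)\prod_{\tau\in R}\psi_{z_\tau}(Y_\tau),$$
which depends only on $Y$. Condition on $Z_R$ and $Y_{\mathbb T\setminus R}$, and write $\psi_z(Y_\tau)=1\{z=Z_\tau\}+\eta_\tau(z)$. By (7), the vectors $\eta_\tau$ are independent, centered and bounded, and $\sum_z\eta_\tau(z)=0$. Expanding the product gives
$$\tilde F-F=\sum_{\emptyset\ne D\subset R}\ \sum_{z_D}F(z_D,Z_{R\setminus D})\prod_{\tau\in D}\eta_\tau(z_\tau).$$
The terms for different $D$ are conditionally orthogonal.

Because the entries of $\eta_\tau$ sum to zero, the inner sum annihilates any function that does not depend on some $z_\tau$ with $\tau\in D$. So only single nodes and skeleton edges contribute. For the same reason, given any $\tau\in D$, we may subtract from $F$ its value with $z_\tau$ reset to $1$. The term for $D$ is then at most $C\omega_\tau$. Assigning each edge to its lower endpoint gives $E|\tilde F-F|^2\le C\sum_\tau E\omega_\tau^2$. This proves (a), since the conditional mean is the best predictor based on $Y$.

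(b) Given all other types and all other responses, the type of a non-root node has probabilities proportional to a product of at most $m+1$ transition densities. Each value thus has probability at least $c_0=\delta^{2(m+1)}/K$. By averaging, the same bound holds under any coarser conditioning.

Condition on $Z_{R\setminus\tau}$ and $Y_{\mathbb T\setminus\tau}$. Let $p_z\ge c_0$ be the conditional probability that $Z_\tau=z$, and let $F_z$ be the corresponding value of $F$. It does not depend on $Y_\tau$. Write $g_z=g_{\theta_0}(\cdot\mid z)$. Averaging $\operatorname{var}(F\mid Y,Z_{R\setminus\tau})$ over $Y_\tau$ gives
$$\sum_{z<z'}|F_z-F_{z'}|^2\int\frac{p_zg_z\,p_{z'}g_{z'}}{\sum_kp_kg_k}\ \ge\ c\max_{z,z'}|F_z-F_{z'}|^2,$$
because $\int g_zg_{z'}/\max_kg_k>0$.

Given $Y_{\mathbb T\setminus R}$, the last maximum depends only on the types of the skeleton neighbors of $\tau$. With conditional probability at least $c_0^{m+1}$, these types form a configuration at which the maximum equals $\omega_\tau^2$. This proves (b). ∎

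Now let $V_j=E|S^{R_j}-S_n|^2$, and suppose that $n\ge s_{j+1}$. By (1),
$$V_j=E\operatorname{var}(S^{R_j}\mid Y),\qquad V_j-V_{j+1}=E\operatorname{var}(S^{R_j}\mid Y,Z_{R_{j+1}}).$$
Take $R=R_j$. Call a node of $R$ *exceptional* if it lies in $R_{j+1}$ or is a skeleton neighbor of the root. By (9), the sum of $E\omega_\tau^2$ over exceptional nodes is at most $Cs_j^2n/s_{j+1}=Cn/s_j$.

Split the other nodes of $R$ into two classes by the parity of their depth in the skeleton, and let $D$ be either class. Given $Y$ and $Z_{R\setminus D}$, the types on $D$ are independent by (3), and $F$ is additive in them. Since $R_{j+1}\subset R\setminus D$,
$$\begin{aligned}\sum_{\tau\in D}E\operatorname{var}(F\mid Y,Z_{R\setminus\tau})&=E\operatorname{var}(F\mid Y,Z_{R\setminus D})\\&\le E\operatorname{var}(F\mid Y,Z_{R_{j+1}})\le2(V_j-V_{j+1})+C|R_j|,\end{aligned}$$
where the last step uses (8). Combining this with (8) and Lemmas 3 and 4 gives a constant $C_*>1$, independent of $j$ and $\mathbb T$, such that
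$$V_j\le C_*(V_j-V_{j+1})+C_*n/s_j.$$
Equivalently,
$$\frac{V_{j+1}}n\le\Big(1-\frac1{C_*}\Big)\frac{V_j}n+\frac1{s_j}.$$
Since $V_0\le Cn$, there are numbers $\epsilon_j\to0$ such that $V_j\le\epsilon_jn$ for every tree with $n\ge s_j$. This proves (P1).

### B.2 Proof of (P2)

There is a bounded vector function $\phi$ of $r$ responses whose mean $\Phi(\theta)$ under $Q_\theta^{(r)}$ satisfies
$$\Phi(\theta_0)=0,\qquad|\Phi(\theta)|\ge c|\theta-\theta_0|\quad\text{on }\Theta.$$
To construct it, truncate the score of $Q^{(r)}_\theta$ at $\theta_0$ at a high level. The derivative of its mean at $\theta_0$ is close to the Fisher information, hence nonsingular. This handles a neighborhood of $\theta_0$. By (c3) and compactness, finitely many indicator functions handle the rest of $\Theta$. Stack these functions and center them.

A plain average of $\phi$ over the tree would be subject to the critical threshold. As in Roch and Rohe (2018), the remedy is to cancel the slowly decaying part of its conditional mean. Let $P_\theta$ be the transition matrix of the types, with stationary row vector $\pi_\theta$. Let $\bar\phi_\theta(z)$ be the mean of $\phi$ along a chain whose first type is $z$. For $k\ge1$, set
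$$e_\theta=P_\theta^k\bar\phi_\theta-\Phi(\theta)=(P_\theta-\mathbf 1\pi_\theta)^k\bar\phi_\theta.$$
By (c1), (c2) and the product rule, $|e_\theta|\le C\rho^k$ and $|\nabla e_\theta|\le Ck\rho^k$ on $\Theta'$.

For a descending path $\tau_0,\dots,\tau_{k+r-1}$, define
$$U=\phi(Y_{\tau_k},\dots,Y_{\tau_{k+r-1}})-\sum_z\psi_z(Y_{\tau_0})\,e_{\theta_0}(z).$$
By (7), uniformly in $z$ and $\theta$,
$$|E_\theta(U\mid Z_{\tau_0}=z)-\Phi(\theta)|\le Ck\rho^k|\theta-\theta_0|.$$
Fix $k$ so that the right side is at most $|\Phi(\theta)|/2$. For $\theta\ne\theta_0$, consider the projection of $U$ on the direction of $\Phi(\theta)$. It is bounded. Whatever the type of $\tau_0$, its conditional mean is zero under $\theta_0$ and at least $|\Phi(\theta)|/2$ under $\theta$.

All but a bounded number of nodes are the endpoint of such a path, and each path meets a bounded number of others. So $\mathbb T$ contains at least $cn-C$ disjoint paths. Order them by the wave of their first node. An earlier path contains no descendant of the first node of a later path, for otherwise it would contain that node. The two statements about conditional means therefore remain true given the responses on all earlier paths.

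Reject $\theta_0$ if the average projection exceeds $|\Phi(\theta)|/4$. By the Azuma-Hoeffding inequality, both errors are at most $Ce^{-cn|\theta-\theta_0|^2}$. Now (2) gives (P2), and Proposition 2 gives Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of (P1)

On an $m$-tree, the information gained by revealing one more wave can be summed over scales. In this appendix, let $R_j=\{\tau:|\tau|\le j\}$. Let $S_k^z$ be the score of the responses on an $m$-tree of height $k$, given that its root has type $z$. Superscripts on $E$ indicate the seed law, and $\pi$ is the stationary law at $\theta_0$. Define
$$I_k=E^\pi|S_k^{Z_0}|^2,\qquad w_k=E^\nu\operatorname{var}(S_k^{Z_0}\mid Y)=\min_aE^\nu|S_k^{Z_0}-a(Y)|^2.$$

On the tree of height $k+1$, revealing wave one gives the score
$$S^{R_1}=\nabla\log g_{\theta_0}(Y_0\mid Z_0)+\sum_{|\tau|=1}\Big(\nabla\log q_{\theta_0}(Z_0,Z_\tau)+S_k^{Z_\tau}(\tau)\Big),\tag{10}$$
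where $S_k^z(\tau)$ is computed from the subtree of $\tau$. These terms are orthogonal. So $E^\pi|S^{R_1}|^2=\kappa+mI_k$, where $\kappa$ does not depend on $k$. By (1),
$$\Delta_{k+1}:=E^\pi\operatorname{var}(S^{R_1}\mid Z_0,Y)=\kappa+mI_k-I_{k+1}.$$
Dividing by $m^{k+1}$ and summing gives
$$\sum_{k\ge1}\Delta_k/m^k\le I_0+\kappa/(m-1).$$

Given $Z_0$ and $Y$, the types in wave one are independent, and the law of each depends only on $Z_0$ and the responses in its own subtree. Given $Z_0$ alone, each has a law that is at least $\delta\nu$. Since $\nabla\log q_{\theta_0}$ is bounded, $\Delta_{k+1}\ge\delta w_k/2-C$. Therefore
$$\sum_k(1+w_k)/m^k<\infty.\tag{11}$$

Return to the tree of height $h$ with seed law $\xi$. Every non-root type has a law that is at most $\nu/\delta$. So for $|\tau|=j\ge1$, a function of $Y$ predicts $S_{h-j}^{Z_\tau}(\tau)$ with mean squared error at most $w_{h-j}/\delta$. By (10),
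$$E|S^{R_1}-S_n|^2\le C(1+w_{h-1}).$$
For $j\geq2$, the types in wave $j$ are independent given $(Y,Z_{R_{j-1}})$, and they enter $S^{R_j}$ through separate terms as in (10). Hence
$$E|S^{R_j}-S^{R_{j-1}}|^2\le Cm^j(1+w_{h-j}).$$
These differences are orthogonal by (1). Thus, for $1\le k<h$,
$$E|S^{R_{h-k}}-S_n|^2\le Cm^h\sum_{i\ge k}(1+w_i)/m^i.$$
The set $R_{h-k}$ is $m^k$-regular, so (11) proves (P1).

For fixed $k$, the pieces of $R_{h-k}$ are of two kinds, and their numbers divided by $n$ converge. The law of $Z_\tau$ tends to $\pi$ in total variation as $|\tau|\to\infty$. Therefore $J^{R_{h-k}}$ has a limit that does not depend on $\xi$. Letting $k\to\infty$ shows the same for $J_n$. Proposition 2 now gives the first part of Theorem 2.

### C.2 Proof of (P2)

Say that $\theta$ is *separated at height $k$ with gap $\gamma$* if there are a number $a$ and an event for the responses on a tree of height $k$ with the following two properties.

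- Under $\theta_0$, its probability is at most $a$ for every root density $q_{\theta_0}(z,\cdot)$.
- Under $\theta$, its probability is at least $a+\gamma$ for every root density $q_\theta(z,\cdot)$.

For $h>k$, the $m^{h-k}$ subtrees rooted in wave $h-k$ are independent given the types in the previous wave. Count the subtrees in which the event occurs. By Hoeffding's inequality, this gives a test with errors at most
$$\exp(-\gamma^2m^{h-k}/2).\tag{12}$$

First consider $\theta$ near $\theta_0$. Let $n_k$ be the size of the tree of height $k$, and apply (5) to it with working law $\nu$. Since $J$ is nonsingular, there are $M$ and $k_0$ such that $E^\nu\Lambda(u)^{1/2}\le\delta/4$ whenever $k\ge k_0$ and $M\le|u|\le M\sqrt{m+1}$. The two errors of the test that rejects when $\Lambda(u)>1$ sum to at most $\delta/4$. Under any root density bounded by $1/\delta$, each is at most $1/4$.

Suppose $0<|\theta-\theta_0|\le M/\sqrt{n_{k_0}}$. Since $n_{k+1}\le(m+1)n_k$, some $k\ge k_0$ puts $u=\sqrt{n_k}(\theta-\theta_0)$ in the range above. Then $\theta$ is separated at height $k$ with gap $1/2$, and $m^{h-k}\ge cn|\theta-\theta_0|^2$. So (12) and (2) give (P2) when $h>k$. When $h\le k$, the quantity $n|\theta-\theta_0|^2$ is bounded and (P2) is trivial.

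Now take any $\theta_1\in\Theta\setminus\{\theta_0\}$. By identifiability, there are $\gamma>0$ and an event on a tree of some finite height $r$ whose stationary probability is larger by $4\gamma$ under $\theta_1$ than under $\theta_0$. This probability is continuous in $\theta$, being a uniform limit of continuous functions by (c1). Apply the event to a subtree rooted $l$ waves down, where $\rho^l\le\gamma$. Every $\theta$ in a neighborhood of $\theta_1$ is then separated at height $l+r$ with gap $\gamma$. Finitely many such neighborhoods cover the remaining part of $\Theta$, and there (12) is at most $e^{-cn}$. This proves (P2), and Proposition 2 completes the proof. ∎

## Appendix D. Proof of Proposition 1

The construction hides a binary community that is visible only at participants with four referrals.

A type is a triple $(x,a,b)$ with $x,b\in\{-1,1\}$ and $a\in\{-\frac12,-\frac14,0,\frac14,\frac12\}$. Let $\lambda=2/3$, and let $\varepsilon>0$ be small. A child of $(x,a,b)$ has independent signs $x'$ and $b'$ with means $\lambda x$ and $a$. Given these, $a'$ has probability vector
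$$\tfrac15(1,1,1,1,1)+(\theta+\varepsilon x')(1,-4,6,-4,1).$$
A response consists of a sign with mean $b/2$ and an independent $N(\theta,1)$ variable. Take $\Theta=[-\varepsilon,\varepsilon]$, $\theta_0=0$ and $\xi=\nu$. Conditions (c1) and (c2) hold. The normal coordinate gives (c3) and $J_n\ge1$.

Given a node's value of $a$, the probability of the signs reported by its $k$ children is a polynomial of degree $k$ in $a$. The vector $(1,-4,6,-4,1)$ annihilates polynomials of degree at most three. So families with at most three children carry no information about $\theta$ or the $x$'s. Given the $x$'s, a non-root node $\sigma$ with four children contributes a likelihood factor proportional to
$$1+(\theta+\varepsilon x_\sigma)\chi_\sigma.$$
Here $\chi_\sigma$ is a function of the four signs that never vanishes and does not depend on $\varepsilon$.

Let the tree have $j$ waves with three referrals per node, then $k$ waves with two, then one wave with four. Put $h=j+k$. Wave $h$ has $L=3^j2^k$ nodes, and $L$ is of order $n$. Let $j\to\infty$, and take the smallest $k$ for which
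$$L\lambda^{2h}=(4/3)^j(8/9)^k\le1.$$
Then $L\lambda^{2h}\ge8/9$.

For $|\tau|\le h$, let $M_\tau(\theta)$ be the posterior mean of $x_\tau$ given the families of the wave-$h$ nodes in the subtree of $\tau$. Bayes' rule gives
$$M_\sigma=\frac{\varepsilon\chi_\sigma}{1+\theta\chi_\sigma}\quad(|\sigma|=h),\qquad \operatorname{artanh}M_\tau=\sum_{\tau'\text{ child of }\tau}\operatorname{artanh}(\lambda M_{\tau'})\quad(|\tau|<h).$$
Thus $\partial M_\tau/\partial M_{\tau'}\ge\lambda(1-M_\tau^2)$. At $\theta=0$ we also have $-\partial_\theta M_\sigma=\varepsilon\chi_\sigma^2\ge c\varepsilon$. Writing $\tau<\sigma$ for strict ancestors, the chain rule gives
$$-\partial_\theta M_0\ge c\varepsilon\lambda^h\sum_{|\sigma|=h}\Big(1-\sum_{\tau<\sigma}M_\tau^2\Big).\tag{13}$$

To bound the inner sum, we use a standard information argument for broadcasting on trees (see Evans et al., 2000). Let $\mathcal I_\tau$ be the mutual information between $x_\tau$ and the data that define $M_\tau$. Passing a bit through a binary symmetric channel with correlation $\lambda$ multiplies its mutual information with any earlier variable by at most $\lambda^2$ (Evans and Schulman, 1999). The data from different children are independent given $x_\tau$. Hence $\mathcal I_\tau\le\lambda^2\sum_{\tau'}\mathcal I_{\tau'}$.

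In wave $h$, $\mathcal I_\sigma\le EM_\sigma^2\le C\varepsilon^2$. Pinsker's inequality gives $EM_\tau^2\le2\mathcal I_\tau$. Therefore, for small $\varepsilon$,
$$\sum_{\tau<\sigma}EM_\tau^2\le C\varepsilon^2\sum_{i\ge0}\big((8/9)^i+(3/4)^i\big)\le\tfrac12.$$
Fix such an $\varepsilon$. By (13), $-E\,\partial_\theta M_0\ge c\lambda^hL\ge c\sqrt n$.

For every $\theta$, $E_\theta M_0(\theta)=0$. Differentiating gives $E(S_nM_0)=-E\,\partial_\theta M_0$. Let $\zeta$ be $\nu$ conditioned on $x=1$. The law of $Y$ under $\zeta$ has density $1+M_0$ relative to its law under $\nu$. Hence
$$E^\zeta S_n\ge c\sqrt n,\qquad E^\zeta S_n^2\le2nJ_n.$$
Since $J_n\le C$, the sequence $S_n/\sqrt{nJ_n}$ is uniformly integrable under $\zeta$ and its mean is bounded away from zero. It cannot converge to $N(0,1)$. ∎

## Appendix E. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The normal limit follows from (i), (iii), (iv) and the delta method. Along any subsequence on which $J_n$ converges, (i) and (ii) say that the model $\mathbb P_\theta$ is locally asymptotically normal with nonsingular information. Le Cam's third lemma and (iii) show that $b(\hat\theta)$ is regular. The last claim is the convolution theorem of Hájek (1970) for such a model. ∎

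*Proof of Corollary 2.* The maximized likelihood under the uniform working law, the functions $\mu$ and $\beta$, and $\hat\sigma_n$ are all unchanged by relabeling the blocks. We take this working law, $\xi=\nu$, for the blockmodel. We may then restrict the parameter to the compact set $\Theta$ of points that are at least as close to $\theta_0$ as to any relabeling of $\theta_0$. The distributions $g_k=g(\cdot\mid k)$ are distinct, so $\theta_0$ is interior. Conditions (c1) and (c2) hold on the convex set where all entries exceed $\delta_0/2$, and (c4) is assumed.

It remains to check (c3) with $r=3$, for which we follow Allman et al. (2009). Condition on the middle type and use reversibility. The law of three consecutive responses is the array
$$\sum_k\alpha_k\otimes\gamma_k\otimes\alpha_k,\qquad\alpha_k=\sum_l\mathscr P_{kl}g_l,\quad\gamma_k=\pi_kg_k.\tag{14}$$
Under Assumption 1, both families $(\alpha_k)$ and $(\gamma_k)$ are linearly independent. A $K$-term decomposition of a three-way array with linearly independent factors in each direction is unique up to order and scaling (Kruskal, 1977). The scaling is fixed because each $\alpha_k$ sums to one. So (14) determines $\pi$, $g$ and $\mathscr P$ up to relabeling, and hence determines $\theta_0$ within $\Theta$.

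Next, suppose that the derivative of (14) vanishes in some direction, and denote derivatives in that direction by dots. Fix $l$. To the third index, apply a linear functional that maps $\alpha_k$ to $1\{k=l\}$. To the first, apply any functional $f$ with $f(\alpha_l)=0$. The result is $f(\dot\alpha_l)\gamma_l$ plus a combination of the $\gamma_k$ with $k\ne l$. Hence $f(\dot\alpha_l)=0$, so $\dot\alpha_l$ is a multiple of $\alpha_l$. Its entries sum to zero, so $\dot\alpha_l=0$.

It follows in turn that $\dot\gamma_k$, $\dot\pi$, $\dot g$ and $\dot{\mathscr P}$ vanish. The derivative of (14) is thus injective. On a finite sample space with positive probabilities, this is equivalent to nonsingular Fisher information.

Theorem 1 and Corollary 1 now apply. Fixing the seed individual fixes $Z_0$ and a value of $Y_0$ of positive probability, which is covered by Step 4 of Proposition 2. ∎

## References

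Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Benjamini, I. and Peres, Y. (1994). Markov chains indexed by trees. *Annals of Probability*, 22:219–243.

Bickel, P. J. and Ritov, Y. (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli*, 2:199–228.

Bickel, P. J., Ritov, Y., and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 26:1614–1635.

Crouse, M. S., Nowak, R. D., and Baraniuk, R. G. (1998). Wavelet-based statistical signal processing using hidden Markov models. *IEEE Transactions on Signal Processing*, 46:886–902.

Douc, R., Moulines, É., and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Annals of Statistics*, 32:2254–2304.

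Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10:410–433.

Evans, W. and Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45:2367–2373.

Fellows, I. E. (2026). Hidden network structure and the underestimation of uncertainty in respondent-driven sampling. arXiv:2612.14098.

Goel, S. and Salganik, M. J. (2009). Respondent-driven sampling as Markov chain Monte Carlo. *Statistics in Medicine*, 28:2202–2229.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:323–330.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Heckathorn, D. D. (1997). Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems*, 44:174–199.

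Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics*, 16:483–520.

Li, X. and Rohe, K. (2015). Central limit theorems for network driven sampling. arXiv:1509.04704.

Roch, S. and Rohe, K. (2018). Generalized least squares can overcome the critical threshold in respondent-driven sampling. *Proceedings of the National Academy of Sciences*, 115:10299–10304.

Rohe, K. (2019). A critical threshold for design effects in network sampling. *Annals of Statistics*, 47:556–582.

Verdery, A. M., Mouw, T., Bauldry, S., and Mucha, P. J. (2015). Network structure and biased variance estimation in respondent driven sampling. *PLoS ONE*, 10:e0145296.

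Volz, E. and Heckathorn, D. D. (2008). Probability based estimation theory for respondent driven sampling. *Journal of Official Statistics*, 24:79–97.

Weibel, J. (2024). Asymptotic properties of the maximum likelihood estimator for hidden Markov models indexed by binary trees. arXiv:2409.06295.

Yan, Y., Hanlon, B., Roch, S., and Rohe, K. (2020). Asymptotic seed bias in respondent-driven sampling. *Electronic Journal of Statistics*, 14:1577–1610.
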